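# Relative-error estimation of elliptical copula correlation matrices with strong and weak factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $d\times d$ correlation matrix $\Sigma$ of an elliptical copula from $n$ observations, with unknown margins and unknown generator. The error of the usual estimator, the sine transform of the Kendall's tau matrix, is governed by the largest eigenvalue of $\Sigma$. With pervasive factors, it can need $n$ of order $d^2$ to be accurate relative to $\Sigma$. We construct a rank-based estimator whose error in each direction is governed by the variance in that direction. Suppose that the eigenvalues of $\Sigma$ are bounded below and that all but $r$ of them are bounded above. Then the relative error in operator norm, the error in the precision matrix and, in the elementary factor model, the threshold for detecting a weak factor are of order $\sqrt{d/n}$ for $n\ge d$, up to a power of $r\log d$. This is the Gaussian rate, and it is optimal up to that power. In contrast, the Gaussian limit of the Kendall's tau matrix can fail to reveal factors of strength $d/\sqrt n$.

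## 1. Introduction

### 1.1. Background

Let $X\in\mathbb R^d$ have continuous margins and the copula of an elliptical distribution with correlation matrix $\Sigma$. Neither the margins nor the generator are known. From independent copies $X^1,\dots,X^n$ one forms the Kendall's tau matrix
$$\widehat T=\binom n2^{-1}\sum_{i<k}\operatorname{sgn}(X^i-X^k)\operatorname{sgn}(X^i-X^k)^T .$$
Its mean $T$ satisfies $\Sigma=\sin(\pi T/2)$ entrywise [15], which suggests the plug-in estimator $\widehat\Sigma=\sin(\pi\widehat T/2)$. Wegkamp and Zhao [21], and independently Han and Liu [10], proved that with high probability
$$\|\widehat\Sigma-\Sigma\|_2\le C\Big\{\sqrt{\|\Sigma\|_2\,d\log(d)/n}+d\log(d)/n\Big\}.\tag{1.1}$$

In [21], this bound is applied to the copula factor model of Klüppelberg and Kuhn [14],
$$\Sigma=\Theta+V,\qquad \Theta\succeq0\text{ of low rank},\quad V\succeq0\text{ diagonal}.\tag{1.2}$$
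In the *elementary* model $V=\sigma^2I$, the rank of $\Theta$ is recovered if its smallest nonzero eigenvalue exceeds a multiple of the right side of (1.1). The factor $\|\Sigma\|_2$ also multiplies the risk bounds of [21], and that paper leaves open when it can be removed.

The question matters most in the typical factor model, where a market-wide factor makes $\|\Sigma\|_2$ of order $d$. Then (1.1) is of order at least $d/\sqrt n$. Unless $n\gg d^2$, it says nothing about bounded factors, about $\Sigma^{-1}$, or about the variance of a hedged portfolio.

There is no such difficulty with Gaussian data. The sample covariance matrix $S$ satisfies
$$\mathbb E\sup_{|u|=1}\big|\sqrt{u^TSu}-\sqrt{u^T\Sigma u}\big|\le C\sqrt{d/n}\tag{1.3}$$
by [20, Theorem 9.1.1], so large errors occur only in directions of large variance.

### 1.2. Proposed research

We show that ranks suffice for a bound of the type (1.3) in factor models, for every generator. In Section 2 we construct an estimator for which $\|\Sigma\|_2$ in (1.1) is replaced, in the direction $u$, by
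$$u^T\Sigma u+\lambda_{r+1}(\Sigma).$$
Here $r$ is chosen by the statistician and enters the bound polynomially. The only assumption is a lower bound on the smallest eigenvalue of $\Sigma$. We need no incoherence, sparsity or eigenvalue gap, so the result covers the approximate factor model [3] with factors of arbitrary strengths.

Section 3 derives the consequences for factor models and shows that the rate is optimal. It also shows that a new estimator is needed: two pervasive factors can give $\widehat\Sigma$ a spurious eigenvalue of order $d/\sqrt n$.

The closest earlier results are the following.

1. The papers [1, 10, 16, 21] analyze the plug-in estimator, and [6] analyzes its analogue for signs of Gaussian vectors. By Theorem 3.5, no analysis of $\widehat\Sigma$ can give our bound.
2. Fan, Liu and Wang [8] estimate precision matrices in elliptical factor models. They do not allow marginal transformations. They also require all factors to be pervasive and the residual covariance, or its inverse, to be sparse.
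3. Chen and Li [4] select the number of factors for binary and other data, assuming conditionally independent coordinates and bounded factors. In our scaling they need a strength much larger than $1+d/n$. Our threshold tends to zero with $d/n$, apart from the factor in $r\log d$.
4. Normal scores are an alternative when the generator is known to be Gaussian; see [13] for recent spectral work. For the spectrum of Spearman's matrix under scale mixtures, see [2].

Our construction borrows the working response of generalized linear models [17], bias correction by simulation [9], the outlier removal argument of Dunagan and Vempala [7], and recursive preconditioning [12]. We use Gaussian interpolation with $\ell_1$ bounds on derivatives as in [5]. From [21] we take the projection within an entrywise confidence set and the entrywise treatment of a second-order remainder. The main new step is Proposition 4.5.

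### 1.3. Notation

For vectors, $|\cdot|$ is the Euclidean norm and $\circ$ is the entrywise product. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and entrywise maximum norms. Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order. The letters $C,c$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function.

Throughout, $1\le r<d$, $0<v\le1$, $0<\alpha<1/2$ and
$$\ell=\log\{2d/(\alpha v)\}>2 .$$
Let $\mathcal S_v$ be the set of correlation matrices $A\succeq vI$. For $M\succ0$, symmetric $E$ and $\rho>0$, put
$$|u|_M=\sqrt{u^TMu},\qquad \|E\|_{[M]}=\sup_{|u|=1}\frac{|u^TEu|}{|u|_M},\qquad M_\rho(A)=A+\{\lambda_{r+1}(A)+\rho^2\}I .$$

## 2. Estimating the copula correlation matrix in every direction

### 2.1. Main result

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Put*
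$$\varepsilon=(r\ell)^{C_0/v^2}\sqrt{d/n}.$$
*The randomized rank-based estimator $\check\Sigma\in\mathcal S_v$ of Section 2.3, with inputs $r,v,\alpha$, satisfies the following for every $\Sigma\in\mathcal S_v$, every generator and all continuous margins. With probability at least $1-\alpha$,*
$$|u^T(\check\Sigma-\Sigma)u|\le\varepsilon\sqrt{u^T\Sigma u+\lambda_{r+1}(\Sigma)+\varepsilon^2}\qquad\text{for all unit vectors }u,\tag{2.1}$$
*and $\|\check\Sigma-\Sigma\|_\infty\le18\ell/\sqrt n$.*

*Proof.* See Section 4. ∎

The theorem holds for all $n$ and $d$, and for every $r$, whether or not $\Sigma$ follows a factor model. If $r$, $1/v$ and $\lambda_{r+1}(\Sigma)$ are bounded, (2.1) gives the accuracy in (1.3) up to a power of $\ell$. A valid lower bound $v$ must be supplied. We have not optimized the exponent $C_0/v^2$, and the constants are not intended for numerical use.

### 2.2. Scores built from a pilot matrix

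The conditional mean of a sign is a nonlinear function of the factors. This nonlinearity carries the sampling fluctuations of strong factors into directions of small variance. To undo it, we predict the factor part of each coordinate and linearize the inverse link at the prediction.

Fix a pilot $\Sigma_0\in\mathcal S_v$ and write $K=\lambda_{r+1}(\Sigma_0)\ge v$.

*Randomized signs.* The difference of two independent copies of an elliptical vector is elliptical with the same correlation matrix [15]. Hence $s=\operatorname{sgn}(X^1-X^2)$ has the law of $\operatorname{sgn}(Z)$ with $Z\sim N(0,\Sigma)$. Given $s$, draw $x_1,\dots,x_d$ independently, with $x_j$ having density
$$\tfrac1{12}(1+s_jt/12),\qquad -6\le t\le6 .$$
Then $\mathbb E(x_j\mid s)=s_j$. This randomization will let us differentiate the data with respect to a latent Gaussian vector. We write $\mathbb E_A$ for expectation when $s$ is the sign of an $N(0,A)$ vector.

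*Loadings.* Take the $d\times r$ matrix whose $k$th column is the $k$th orthonormal eigenvector of $\Sigma_0$ multiplied by $\{\lambda_k(\Sigma_0)-K\}^{1/2}$. Round its entries toward zero to multiples of $\tau=v/(4dr)$. Call the result $\Lambda$, with rows $\Lambda_j^T$. Rounding changes each entry of $\Lambda\Lambda^T$ by at most $v/(2d)$, so
$$\Psi=\Sigma_0-\Lambda\Lambda^T\quad\text{satisfies}\quad \tfrac v2I\preceq\Psi\preceq2KI .\tag{2.2}$$
Put $m_j(t)=2\Phi(t/\sqrt{\Psi_{jj}})-1$.

*Groups.* Let $D=12r^2\ell$. For $B\subset\{1,\dots,d\}$, let $\Lambda_B$ be the submatrix of $\Lambda$ with rows in $B$.

**Lemma 2.2.** *The coordinates can be partitioned into at most $2\ell$ groups $B$ with the following property. If $O_B$ has the same column space as $\Lambda_B$ and $O_B^TO_B=|B|I$, then its rows $o_j^T$ satisfy $|o_j|^2\le D$.*

*Proof.* See Section 4.1. ∎

Let $C_1$ be a large absolute constant, to be fixed in Section 4, and set
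$$L_0=\sqrt{2\log(128D\ell)},\qquad \Gamma=(r\ell)^{C_1/v},\qquad L=\sqrt{8\log\Gamma}.$$
Call a group *large* if $|B|\ge K\Gamma$. Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\omega'|\le2$.

*Prediction.* For each large group define
$$y_B=\frac1{|B|}\sum_{j\in B}o_jx_j,\qquad \mu_B(\theta)=\frac1{|B|}\sum_{j\in B}o_jm_j(o_j^T\theta),$$
$$S_B(\theta)=\frac{16D}{|B|}\sum_{j\in B}\{1-\omega(o_j^T\theta/L_0)\}.$$
The map $\mu_B$ is the gradient of a strictly convex function. Let $\hat\theta_B$ be the unique solution of $\mu_B(\theta)=y_B$, when there is one. Put $\eta_j=o_j^T\hat\theta_B$ for $j$ in a large group $B$, and $\eta_j=0$ otherwise. If $\Lambda_B=0$, we read $\eta_j$ and $S_B$ as zero.

*Scores and weight.* With $\beta_j(t)=\omega(t/L)/m_j'(t)$, set
$$z_j=\eta_j+\beta_j(\eta_j)\{x_j-m_j(\eta_j)\},\qquad \chi=\prod_{B\text{ large}}\omega\{S_B(\hat\theta_B)/2\}.\tag{2.3}$$
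If some $\hat\theta_B$ does not exist, put $\chi=0$ and $z=0$. The weight $\chi$ discards observations in which the factors nearly determine too many signs. Finally, let
$$c_0=\mathbb E_{\Sigma_0}\chi,\qquad G(A)=c_0^{-1}\,\mathbb E_A(\chi zz^T).$$
Lemma 4.3 will show that $c_0\ge1/2$.

### 2.3. The estimator

Let $J=\lceil\frac12\log_2d\rceil\le\ell$ and $N=\lfloor n/(2J+2)\rfloor$. If $N=0$, put $\check\Sigma=I$. Otherwise form disjoint batches $0,\dots,J$ of $2N$ observations each.

Let $\widehat\Sigma_{(0)}$ be the plug-in estimator from batch $0$, and put
$$\delta=2\pi\sqrt{\ell/N},\qquad \mathcal F=\{A\in\mathcal S_v:\|A-\widehat\Sigma_{(0)}\|_\infty\le\delta/2\}.$$
If $\mathcal F$ is empty, put $\check\Sigma=I$. Otherwise choose $\Sigma^{(0)}\in\mathcal F$ and let $\rho_i=2^{J-i}\varepsilon$. For $i=1,\dots,J$, carry out the following steps.

1. With pilot $\Sigma_0=\Sigma^{(i-1)}$, compute (2.3) for $N$ disjoint pairs in batch $i$. Let $\widehat G$ be the average of $\chi zz^T/c_0$ over these pairs.
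2. Put $A_i=\Sigma_0+\widehat G-G(\Sigma_0)$.
3. Let $\Sigma^{(i)}$ minimize $\|A-A_i\|_{[M]}$ over $A\in\mathcal F$, where $M=M_{\rho_{i-1}}(\Sigma_0)$.

The estimator is $\check\Sigma=\Sigma^{(J)}$.

*Remark.* No nonconvex optimization is involved. The partition is found greedily, and $\hat\theta_B$ solves a convex problem in at most $r$ variables. Both $c_0$ and $G(\Sigma_0)$ can be simulated from the pilot. Moreover, $\|E\|_{[M]}\le e$ if and only if
$$\pm E\preceq\tfrac e2(tM+t^{-1}I)\quad\text{for all }t>0.\tag{2.4}$$
Restricting $t$ to $O(\ell)$ powers of two changes the norm by less than 7% and makes step 3 a semidefinite program. The proof has a factor of two to spare for such approximations.

## 3. Estimation in the factor model

### 3.1. Relative error and the number of factors

The three corollaries below hold on the event constructed in the proof of Theorem 2.1. Put
$$\bar\varepsilon=\big\{\varepsilon\sqrt{2\lambda_{r+1}(\Sigma)}+\varepsilon^2\big\}/v .$$

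**Corollary 3.1.** *We have $\|\Sigma^{-1/2}\check\Sigma\Sigma^{-1/2}-I\|_2\le\bar\varepsilon$. If $\bar\varepsilon\le1/2$, then $\|\check\Sigma^{-1}-\Sigma^{-1}\|_2\le2\bar\varepsilon/v$.*

For example, fix $v$ and suppose that all but $d^{o(1)}$ eigenvalues of $\Sigma$ are bounded. Then $n=d^{1+o(1)}$ observations suffice for vanishing relative error.

**Corollary 3.2.** *Let $\Sigma=\Theta+\sigma^2I$, where $\sigma^2\ge v$ and $\Theta\succeq0$ has rank $r^*\le r$. Put*
$$\hat r=\#\{k:\lambda_k(\check\Sigma)-\lambda_d(\check\Sigma)>3(\varepsilon+\varepsilon^2)\}.$$
*Then $\hat r\le r^*$, with equality if $\lambda_{r^*}(\Theta)>12(\varepsilon+\varepsilon^2)$.*

Unlike the condition in [21, Theorem 3.1], this condition does not involve the strengths of the other factors. With a pervasive factor and $n\ge d$, the gain is of order $\sqrt d$, up to powers of $r\ell$.

**Corollary 3.3.** *Let $\Sigma\in\mathcal S_v$ satisfy (1.2) with $\operatorname{rank}\Theta\le r$, and suppose $\bar\varepsilon\le1/4$. Let $\widetilde\Sigma$ minimize $\|\check\Sigma^{-1/2}A\check\Sigma^{-1/2}-I\|_2$ over the matrices $A\in\mathcal F$ of the form (1.2) with at most $r$ factors. Then*
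$$\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|_F^2\le(r\ell)^{C/v^2}\,d/n .$$

Up to powers of $r\ell$, this is the number of parameters divided by the sample size, with no factor $\|\Sigma\|_2$. This last fit is not a convex program.

*Proof of the corollaries.* See Section 5.1. ∎

### 3.2. Optimality, and the limits of the Kendall's tau matrix

The following lower bound is standard for spiked covariance matrices; compare [18]. It shows that $\sqrt{d/n}$ cannot be improved in Theorem 2.1 or in Corollaries 3.1 and 3.2.

**Proposition 3.4.** *Let $n\ge d$. In the Gaussian copula model, consider testing $\Sigma=I$ against the elementary one-factor models with $\sigma^2\ge1/2$ and $\lambda_1(\Theta)\ge\frac15\sqrt{d/n}$. The two maximal error probabilities of any test sum to at least $3/4$.*

*Proof.* See Section 5.2. ∎

Next, divide $d\ge6$ coordinates into three equal blocks. For $0\le t\le1/3$, let $\Theta(t)$ have entries $1/2$ within blocks, including the diagonal, and $(3t-1)/4$ between blocks. Put $\Sigma(t)=\Theta(t)+I/2$, and let $T(t)$ be its Kendall's tau matrix. The three leading eigenvalues of $\Theta(t)$ are
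$$(1-t)d/4,\qquad(1-t)d/4,\qquad td/2,$$
and the others vanish. This is an elementary model with two factors if $t=0$, and three otherwise.

**Theorem 3.5.** *Let $X$ have the Gaussian copula with correlation matrix $\Sigma(t)$.*

*(a) Let $t=0$ and $n,d\to\infty$ with $n=o(d^2)$. Then each of the events*
$$\{\lambda_3(\widehat\Sigma)\ge cd/\sqrt n\},\qquad\{\lambda_d(\widehat\Sigma)\le-cd/\sqrt n\}$$
*has probability at least $1/3-o(1)$.*

*(b) Fix $d$ and $\vartheta\ge0$, and let $t=\vartheta/\sqrt n$. Then $\sqrt n\{\widehat T-T(0)\}$ converges to a Gaussian law $\mathbb Q_\vartheta$. The total variation distance between $\mathbb Q_\vartheta$ and $\mathbb Q_0$ is at most $C\vartheta$, where $C$ does not depend on $d$.*

*Proof.* See Section 5.3. ∎

By (a), the plug-in estimator is not reliably positive semidefinite until $n$ is of order $d^2$, although $\Sigma\succeq I/2$.

By (b), optimal weighting of the entries of $\widehat T$ does not help. For small $\vartheta$, no test in the limit experiment detects a third factor of strength $\vartheta d/(2\sqrt n)$. Corollary 3.2 detects that factor for any fixed $\vartheta>0$, once $d$ is large enough and $n\ge d$.

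## 4. Proofs for Section 2

We write $a\lesssim_0b$ if $a\le(r\ell)^{C/v}b$, where $C$ depends on neither $C_0$ nor $C_1$. We write $a\lesssim b$ if $a\le(r\ell)^{C/v^2}b$, where $C$ may depend on $C_1$ but not on $C_0$. Since $r\ell\ge2$, absolute constants and fixed powers of $r$, $\ell$, $D$ and $1/v$ are all $\lesssim_01$. We choose $C_1$ first and $C_0$ last.

### 4.1. Preliminaries

*Proof of Lemma 2.2.* The leverage of $j$ in a set $B\ni j$ is $\Lambda_j^T(\Lambda_B^T\Lambda_B)^+\Lambda_j$, which equals $|o_j|^2/|B|$. Start with a set of $k$ coordinates. Repeatedly delete one whose leverage in the current set exceeds $D/k$. Leverages are at most one, so nothing is deleted if $k\le D$.

Suppose $k>D$. While $\Lambda_B$ has rank $r'$, the product of the nonzero eigenvalues of $\Lambda_B^T\Lambda_B$ lies in $[\tau^{2r'},d^{r'}]$. The lower bound holds because $\tau^{-2}\Lambda_B^T\Lambda_B$ is an integer matrix. A deletion that preserves the rank multiplies this product by one minus the leverage, hence by at most $e^{-D/k}$. At most $r$ deletions lower the rank. Since $\log(d/\tau^2)\le5\ell$, the number of deletions is at most
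$$r+5r^2\ell k/D\le k/2.$$
The survivors form a group with the required property. Repeating the procedure on the deleted coordinates gives at most $1+\log_2d\le2\ell$ groups. ∎

**Lemma 4.1.** *(a) For all vectors $a,b$,*
$$|a^TEb|\le\tfrac12\|E\|_{[M]}\,(|a|_M|b|+|a|\,|b|_M).$$
*(b) If $A,\Sigma\in\mathcal S_v$ and $\|A-\Sigma\|_{[M_\rho(\Sigma)]}\le\rho$, then $\frac16M_\rho(\Sigma)\preceq M_\rho(A)\preceq4M_\rho(\Sigma)$.*

*Proof.* (a) If $\pm E\preceq P$, then $|a^TEb|\le|a|_P|b|_P$. For unit $a,b$, apply this to (2.4) with $t=(|a|_M|b|_M)^{-1/2}$.

(b) Put $\lambda=\lambda_{r+1}(\Sigma)$ and $\lambda'=\lambda_{r+1}(A)$. From $\rho y\le y^2/4+\rho^2$ we get
$$\pm(A-\Sigma)\preceq\tfrac14\Sigma+(\tfrac14\lambda+\tfrac54\rho^2)I .$$
By monotonicity of eigenvalues, $|\lambda'-\lambda|\le\frac12\lambda+\frac54\rho^2$. Therefore
$$M_\rho(A)\preceq\tfrac54\Sigma+(\tfrac74\lambda+\tfrac72\rho^2)I,\qquad M_\rho(\Sigma)\preceq\tfrac43A+(\tfrac83\lambda'+6\rho^2)I.\qquad∎$$

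### 4.2. The scores as smooth functions of a Gaussian vector

For $A\in\mathcal S_v$, an $N(0,A)$ vector is the sum of $W\sim N(0,A-\frac v2I)$ and an independent $N(0,\frac v2I)$ vector. Given $W$, the $x_j$ are independent with densities $\frac1{12}\{1+p(W_j)t/12\}$, where $p(w)=2\Phi(w\sqrt{2/v})-1$.

Let $Q(p,\cdot)$ be the quantile function of the density $\frac1{12}(1+pt/12)$. We may realize the data as
$$x_j=Q\{p(W_j),U_j\},$$
where the $U_j$ are independent uniform variables, independent of $W$. Implicit differentiation gives
$$\partial_pQ=\frac{36-Q^2}{24+2pQ},$$
and the denominator is at least $12$. So each derivative of $Q$ in $p$ is bounded by an absolute constant.

From now on, $\partial_j$ and $\nabla$ refer to $W$ with $U$ held fixed. Write $x_j'=\partial_jx_j$. The first four derivatives of $x_j$ are $\lesssim_01$ in absolute value, and
$$\mathbb E(x_j\mid W)=p(W_j),\qquad \mathbb E(x_j'\mid W)=p'(W_j).\tag{4.1}$$

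Next consider the Jacobian
$$\dot\mu_B(\theta)=|B|^{-1}\sum_{j\in B}m_j'(o_j^T\theta)\,o_jo_j^T\succ0 .$$
Suppose $S_B(\theta)\le8$. Then at most $|B|/(2D)$ coordinates have $|o_j^T\theta|\ge2L_0$. By Lemma 2.2, the other coordinates contribute at least $I/2$ to $|B|^{-1}\sum_{j\in B} o_jo_j^T=I$. Also $m_j'(t)\ge\sqrt{2/\pi}\,e^{-t^2/v}$ by (2.2). With $\gamma=\frac13e^{-4L_0^2/v}$, we conclude that
$$S_B(\theta)\le8\quad\Longrightarrow\quad\dot\mu_B(\theta)\succeq\gamma I\ \text{ and }\ |\theta|\le3L_0.\tag{4.2}$$
Note that $\gamma^{-1}\lesssim_01$. The function $S_B$ is $32D$-Lipschitz. Hence, if $S_B(\theta)\le4$, $|a|=1$ and $t\ge0$,
$$a^T\{\mu_B(\theta+ta)-\mu_B(\theta)\}\ge\gamma\min\{t,(32D)^{-1}\}.\tag{4.3}$$

Let $\mathcal E$ be the event that $\hat\theta_B$ exists and $S_B(\hat\theta_B)\le4$ for every large $B$.

**Lemma 4.2.** *The functions $\chi$ and $\chi z_jz_l$ are smooth in $W$. They vanish, together with their derivatives, outside $\mathcal E$. On $\mathcal E$, for $F\in\{\chi,z_1,\dots,z_d\}$ and $0\le k\le4$,*
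$$\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}F|\lesssim1 .\tag{4.4}$$

*Proof.* The map $\mu_B$ is a diffeomorphism onto an open set. By (4.2), $\mu_B(\{S_B\le4\})$ is a compact subset of that set. This gives the first two assertions.

Inequality (4.4) holds for each $x_j$. It therefore holds for each coordinate of $y_B$, whose coefficients have $\ell_1$ norm at most one. The partial derivatives of $\mu_B$ and $S_B$ up to order four are $\lesssim_01$. By (4.2), so are those of $\mu_B^{-1}$ on $\mu_B(\{S_B\le4\})$. The derivatives of $\beta_j$ up to order four are at most $e^{4L^2/v}(CL/v)^C\lesssim1$.

The chain and product rules now give (4.4). They introduce only fixed powers of $r$, which bounds the dimension of $y_B$, and of $2\ell$, which bounds the number of factors in $\chi$. ∎

### 4.3. Behavior under the pilot

In this subsection $\mathbb E=\mathbb E_{\Sigma_0}$. By (2.2), we may write $W=w+\xi$ with $w=\Lambda f$, where $f\sim N(0,I_r)$ and $\xi\sim N(0,\Psi-\frac v2I)$ are independent. Since $\mathbb Ep(t+\xi_j)=m_j(t)$, (4.1) gives
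$$\mathbb E(x_j\mid f)=m_j(w_j),\qquad\mathbb E(x_j'\mid f)=m_j'(w_j).$$
For any vector $c$ depending only on $f$,
$$\operatorname{Var}(c^Tx\mid f)+\operatorname{Var}(c^Tx'\mid f)\lesssim_0K|c|^2.\tag{4.5}$$
Indeed, the conditional variances given $W$ are $\lesssim_0|c|^2$ by independence, and $K\ge v$. The conditional means in (4.1) contribute $\lesssim_0\|\Psi\|_2|c|^2$, by the Gaussian Poincaré inequality for $\xi$.

Define the residuals and the truncation levels
$$e_j=x_j-m_j(\eta_j),\qquad e_j'=x_j'-m_j'(\eta_j),\qquad\kappa_j=1-\omega(\eta_j/L).$$

**Lemma 4.3.** *If $C_1$ is large enough, then:*

*(a) $c_0\ge1/2$;*

*(b) $\mathbb E\,1_{\mathcal E}|\eta-w|^2\lesssim K$, and $\mathbb E\,1_{\mathcal E}\kappa_j^2\lesssim_0\Gamma^{-1}$ for each $j$;*

*(c) if $(\phi_j)$ is one of the families $(1)$, $(\beta_j)$, $(\beta_j')$ and $c$ is deterministic, then*
$$\mathbb E\,1_{\mathcal E}\Big\{\sum_jc_j\phi_j(\eta_j)e_j\Big\}^2\lesssim K|c|^2,$$
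*and the same holds with $e'_j$ in place of $e_j$.*

*Proof.* For a large group, write $w_B=O_B\theta_B$ and $\nu_B=|y_B-\mu_B(\theta_B)|$. Then $|\theta_B|\le|f|$, because $|\Lambda_j|\le1$. By (4.5),
$$\mathbb E(\nu_B^2\mid f)\lesssim_0K/|B|\le\Gamma^{-1}.\tag{4.6}$$

(a) We have $\mathbb ES_B(\theta_B)\le16De^{-L_0^2/2}=1/(8\ell)$. For large $C_1$, (4.6) gives $\mathbb P\{\nu_B\ge\gamma/(32D)\}\le1/(8\ell)$. So, with probability at least $1/2$, every large group satisfies $S_B(\theta_B)\le1$ and $\nu_B<\gamma/(32D)$.

On this event, consider the convex function with gradient $\mu_B-y_B$. By (4.3), its outward derivative is positive on the sphere of radius $(32D)^{-1}$ about $\theta_B$. Hence $\hat\theta_B$ exists inside that sphere. It follows that $S_B(\hat\theta_B)\le2$, and so $\chi=1$.

(b) On $\mathcal E$, (4.3) at $\theta=\hat\theta_B$ gives
$$\nu_B\ge\gamma\min\{|\hat\theta_B-\theta_B|,(32D)^{-1}\}.$$
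Also $|\hat\theta_B-\theta_B|\le3L_0+|f|$ by (4.2). Together these give $|\hat\theta_B-\theta_B|\lesssim_0(1+|f|)\nu_B$. By (4.6) and Lemma 2.2,
$$\mathbb E\,1_{\mathcal E}(\eta_j-w_j)^2\lesssim_0K/|B|,\qquad j\in B .$$
The groups that are not large contain at most $2\ell K\Gamma$ coordinates, each with $\eta_j=0$ and $\mathbb Ew_j^2\le1$. Summing proves the first bound.

For the second, $\kappa_j\ne0$ requires that $j$ lie in a large group and that $|w_j|>L/2$ or $|\eta_j-w_j|>L/2$. The first event has probability at most $e^{-L^2/8}=\Gamma^{-1}$. On $\mathcal E$, the second is controlled by the last display and Markov's inequality.

(c) The maps $t\mapsto\phi_j(t)\{x_j-m_j(t)\}$ and $t\mapsto\phi_j(t)\{x_j'-m_j'(t)\}$ have Lipschitz constants $\lesssim1$. Replacing $\eta$ by $w$ therefore changes the sum by $\lesssim|c|\,|\eta-w|$, which (b) controls. After the replacement the sum is centered given $f$, and (4.5) applies. ∎

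The next lemma decomposes the gradient of $u^Tz$ into $u$, a small vector orthogonal to the loadings, and a noise term.

**Lemma 4.4.** *Let $C_1$ be large enough and $|u|=1$. On $\mathcal E$ we have $\nabla(u^Tz)=u+g+h$, where:*

*(a) $\Lambda^Tg=0$ and $\mathbb E\,1_{\mathcal E}|g|^2\le10^{-8}$;*

*(b) $\mathbb E\,1_{\mathcal E}|c^Th|\lesssim\sqrt K\max_j|c_j|$ for every deterministic $c$;*

*(c) $|u_j|+|g_j|+|h_j|\le\bar u_j$ for deterministic numbers $\bar u_j$ with $\sum_j\bar u_j\lesssim\sqrt d$.*

*Proof.* We suppress the argument $\eta_j$ of $\beta_j$, $\beta_j'$ and $m_j'$. Since $\beta_jm_j'=1-\kappa_j$, differentiating (2.3) gives
$$\partial_lz_j=(1-\kappa_j+\beta_je_j')\,1_{\{l=j\}}+(\kappa_j+\beta_j'e_j)\,\partial_l\eta_j .$$
If $j$ and $l$ lie in the same large group $B$, then
$$\partial_l\eta_j=|B|^{-1}o_j^T\dot\mu_B(\hat\theta_B)^{-1}o_l\,x_l'.$$
Otherwise $\partial_l\eta_j=0$. For large $B$ put
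$$a_B=\frac{\dot\mu_B(\hat\theta_B)^{-1}}{|B|}\sum_{j\in B}u_j\kappa_jo_j,\qquad b_B=\frac{\dot\mu_B(\hat\theta_B)^{-1}}{|B|}\sum_{j\in B}u_j\beta_j'e_jo_j,$$
and for the other groups put $a_B=b_B=0$. The decomposition then holds with, for $l\in B$,
$$g_l=(o_l^Ta_B)m_l'-u_l\kappa_l,\qquad h_l=u_l\beta_le_l'+(o_l^Ta_B)e_l'+(o_l^Tb_B)x_l' .$$
By (4.2) and $\|O_B\|_2\le|B|^{1/2}$,
$$|a_B|\le\gamma^{-1}|B|^{-1/2}|(u\circ\kappa)_B|,\qquad|b_B|\lesssim|B|^{-1/2}.\tag{4.7}$$

(a) For a large group,
$$\sum_{l\in B}g_lo_l=|B|\,\dot\mu_B(\hat\theta_B)a_B-\sum_{l\in B}u_l\kappa_lo_l=0 .$$
On the other groups $g$ vanishes. Hence $\Lambda^Tg=0$. By (4.7), $|g|\lesssim_0|u\circ\kappa|$, so Lemma 4.3(b) gives $\mathbb E\,1_{\mathcal E}|g|^2\lesssim_0\Gamma^{-1}$. The implied factor does not depend on $C_1$, so a large $C_1$ makes this at most $10^{-8}$.

(b) Suppose $\max_j|c_j|\le1$. By (4.7) and the definition of $b_B$,
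$$|c^Th|\lesssim\Big|\sum_lc_lu_l\beta_le_l'\Big|+\sum_{B\text{ large}}\Big\{|B|^{-1/2}\Big|\sum_{l\in B}c_le_l'o_l\Big|+\Big|\sum_{j\in B}u_j\beta_j'e_jo_j\Big|\Big\}.$$
Taken coordinate by coordinate, this involves at most $1+4r\ell$ sums of the kind in Lemma 4.3(c). Each has a deterministic coefficient vector of norm at most $\sqrt D$.

(c) By (4.7), $|g_l|+|h_l|\lesssim|u_l|+|B|^{-1/2}$ for $l\in B$. The sum of the right side over all $l$ is at most $\sqrt d+\sqrt{2\ell d}$. ∎

The constant $C_1$ is now fixed.

### 4.4. The bias of one step

**Proposition 4.5.** *Let $\Sigma,\Sigma_0\in\mathcal S_v$, $\Delta=\Sigma-\Sigma_0$ and $M=M_\rho(\Sigma_0)$. Suppose that*
$$\|\Delta\|_\infty\le\delta,\qquad\sqrt d\,\delta\le\rho,\qquad\|\Delta\|_{[M]}\le3\rho .$$
*Then*
$$\|G(\Sigma)-G(\Sigma_0)-\Delta\|_{[M]}\le\rho/64+(r\ell)^{C/v^2}\sqrt d\,\delta,\tag{4.8}$$
*and $G(\Sigma)\preceq(r\ell)^{C/v^2}M$. Here $C$ does not depend on $C_0$.*

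*Proof.* Fix a unit vector $u$, and note that $|u|_M^2\ge K+\rho^2$. Put $Y=u^Tz$ and
$$\varphi(t)=\mathbb E_{\Sigma_0+t\Delta}(\chi Y^2),\qquad0\le t\le1 .$$
For smooth $F$ with bounded derivatives, Gaussian interpolation gives
$$\frac d{dt}\mathbb E_{\Sigma_0+t\Delta}F=\frac12\sum_{j,l}\Delta_{jl}\,\mathbb E_{\Sigma_0+t\Delta}\,\partial_j\partial_lF .$$
Since $\sum_j|u_j|\le\sqrt d$, the functions $Y/\sqrt d$ and $\chi Y^2/d$ satisfy (4.4). Applying the interpolation formula twice gives $|\varphi''|\lesssim d\delta^2$. Hence
$$|\varphi(1)-\varphi(0)-\varphi'(0)|\lesssim d\delta^2\le\sqrt d\,\delta\,|u|_M .\tag{4.9}$$

All remaining expectations are under $\Sigma_0$ and restricted to $\mathcal E$. The product rule gives
$$\varphi'(0)=\mathbb E(\chi\,\nabla Y^T\Delta\nabla Y)+\mathbb E(YH),$$
where
$$H=\chi\operatorname{tr}(\Delta\nabla^2Y)+2\nabla\chi^T\Delta\nabla Y+\tfrac12Y\operatorname{tr}(\Delta\nabla^2\chi).$$
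By Lemma 4.2, $|H|\lesssim\sqrt d\,\delta$. Write $Y=u^Tw+u^T(\eta-w)+\sum_ju_j\beta_j(\eta_j)e_j$. Lemma 4.3 then yields
$$\mathbb E\,1_{\mathcal E}Y^2\lesssim u^T\Sigma_0u+K\le|u|_M^2,\qquad|\mathbb E(YH)|\lesssim\sqrt d\,\delta\,|u|_M .\tag{4.10}$$

By Lemma 4.4,
$$\nabla Y^T\Delta\nabla Y=u^T\Delta u+(2u+g)^T\Delta g+(2u+2g+h)^T\Delta h .$$
The first term contributes $c_0u^T\Delta u$. For the last term, use Lemma 4.4(c) and then apply Lemma 4.4(b) to each row of $\Delta$:
$$\mathbb E\,\chi|(2u+2g+h)^T\Delta h|\le2\sum_j\bar u_j\,\mathbb E\,1_{\mathcal E}|(\Delta h)_j|\lesssim\sqrt{dK}\,\delta\le\sqrt d\,\delta\,|u|_M .\tag{4.11}$$

For the middle term, $\Lambda^Tg=0$ and (2.2) give
$$|g|_M^2\le(3K+\rho^2)|g|^2\le3|u|_M^2|g|^2.$$
By Lemmas 4.1(a) and 4.4(a),
$$\mathbb E\,\chi|(2u+g)^T\Delta g|\le\rho|u|_M\,\mathbb E\,1_{\mathcal E}(9|g|+6|g|^2)\le\rho|u|_M/128 .\tag{4.12}$$

Combining (4.9)–(4.12) and dividing by $c_0\ge1/2$ proves (4.8). Finally, $u^TG(\Sigma_0)u\lesssim|u|_M^2$ by (4.10). Together with (4.8), $\|\Delta\|_{[M]}\le3\rho$ and $\sqrt d\,\delta\le\rho\le|u|_M$, this gives $u^TG(\Sigma)u\lesssim|u|_M^2$. ∎

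### 4.5. The sampling error of one step

**Lemma 4.6.** *Under the assumptions of Proposition 4.5, with $\delta=2\pi\sqrt{\ell/N}$, let $\widehat G$ be computed from $N$ independent pairs. With probability at least $1-\alpha/(2\ell)$,*
$$\|\widehat G-G(\Sigma)\|_{[M]}\lesssim\sqrt d\,\delta .$$

*Proof.* We use the following consequence of the matrix Bernstein inequality [19]. Let $Y_1,\dots,Y_N$ be i.i.d. $d\times d$ matrices with $0\preceq Y_i\preceq bI$ and $\|\mathbb EY_i\|_2\le a$. With probability at least $1-2de^{-y}$, their average is within $C(\sqrt{aby/N}+by/N)$ of its mean in operator norm.

Let $t$ be a power of two in $[\lambda_d(M),2\lambda_1(M))$. There are at most $2\ell$ such values, because $\lambda_1(M)/\lambda_d(M)\le d/v$. Apply the inequality to
$$c_0^{-1}(M+tI)^{-1/2}\chi zz^T(M+tI)^{-1/2}.$$
Here $b\lesssim d/t$ by Lemma 4.2, and $a\lesssim1$ by Proposition 4.5. Take $y=\log(8d\ell^2/\alpha)\le C\ell$. With the stated probability, for all these $t$ and all unit $u$,
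$$|u^T\{\widehat G-G(\Sigma)\}u|\lesssim(|u|_M^2+t)\Big\{\sqrt{\frac d{Nt}}+\frac d{Nt}\Big\}.$$
Choose $t\in[|u|_M^2,2|u|_M^2)$, and use $\sqrt{d/N}\le\sqrt d\,\delta\le|u|_M$. ∎

### 4.6. Proof of Theorem 2.1

If $N=0$, then $n<4\ell$ and $\varepsilon^2\ge d$, so both assertions are trivial. Otherwise $N\ge n/(8\ell)$, and hence $\delta\le18\ell/\sqrt n$.

By Hoeffding's inequality for $U$-statistics [11], each Kendall's tau from batch $0$ deviates from its mean by more than $2\sqrt{\ell/N}$ with probability at most $2e^{-2\ell}$. Thus $\Sigma\in\mathcal F$ with probability at least $1-\alpha/2$. We work on this event. Every iterate then satisfies $\|\Sigma^{(i)}-\Sigma\|_\infty\le\delta$.

Choose $C_0$ so large that $\varepsilon\ge\sqrt{d/v}\,\delta$, and that the last term of (4.8) and the bound in Lemma 4.6 sum to at most $\varepsilon/64$. We prove by induction that
$$\|\Sigma^{(i)}-\Sigma\|_{[M_{\rho_i}(\Sigma)]}\le\rho_i .\tag{4.13}$$
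For $i=0$, the left side is at most $d\delta/\sqrt v\le\sqrt d\,\varepsilon\le\rho_0$.

Suppose (4.13) holds for $i-1$. Write $\rho=\rho_{i-1}\ge\varepsilon$, $\Sigma_0=\Sigma^{(i-1)}$ and $M=M_\rho(\Sigma_0)$. Lemma 4.1(b) gives $\|\Sigma-\Sigma_0\|_{[M]}\le\sqrt6\rho$, so Proposition 4.5 applies. Batch $i$ is independent of the pilot, so Lemma 4.6 applies conditionally on the earlier batches. Outside an event of conditional probability $\alpha/(2\ell)$,
$$\|A_i-\Sigma\|_{[M]}\le\rho/64+\varepsilon/64\le\rho/32 .$$
Since $\Sigma\in\mathcal F$, the triangle inequality gives $\|\Sigma^{(i)}-\Sigma\|_{[M]}\le\rho/16$. By Lemma 4.1(b), $M\preceq4M_\rho(\Sigma)\preceq16M_{\rho/2}(\Sigma)$. Therefore
$$\|\Sigma^{(i)}-\Sigma\|_{[M_{\rho/2}(\Sigma)]}\le\rho/4\le\rho_i,$$
which is (4.13).

For $i=J$, (4.13) is (2.1). The total failure probability is at most $\alpha/2+J\alpha/(2\ell)\le\alpha$. ∎

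## 5. Proofs for Section 3

### 5.1. Proofs of Corollaries 3.1–3.3

*Corollary 3.1.* Divide (2.1) by $u^T\Sigma u\ge v$. The resulting bound decreases in $u^T\Sigma u$, and $\lambda_{r+1}(\Sigma)\ge v$, so it is at most $\bar\varepsilon$. Thus
$$(1-\bar\varepsilon)\Sigma\preceq\check\Sigma\preceq(1+\bar\varepsilon)\Sigma.$$
Inverting these inequalities gives the second claim. ∎

*Corollary 3.2.* Here $\lambda_{r+1}(\Sigma)=\sigma^2\le1$. Put $b=\frac32(\varepsilon+\varepsilon^2)$. The right side of (2.1) is at most $\frac12u^T\Theta u+b$, so
$$\tfrac12\Theta-bI\preceq\check\Sigma-\sigma^2I\preceq\tfrac32\Theta+bI .$$
For $k>r^*$, the difference $\lambda_k(\check\Sigma)-\lambda_d(\check\Sigma)$ is therefore at most $2b$. For $k\le r^*$, it is at least $\frac12\lambda_k(\Theta)-2b$, which exceeds $2b$ under the stated condition. ∎

*Corollary 3.3.* The matrix $\Sigma$ is feasible. Corollary 3.1 and the triangle inequality give
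$$\|\Sigma^{-1/2}(\widetilde\Sigma-\Sigma)\Sigma^{-1/2}\|_2\le2\bar\varepsilon\,\frac{1+\bar\varepsilon}{1-\bar\varepsilon}\le4\bar\varepsilon .$$

The difference $\widetilde\Sigma-\Sigma$ is the off-diagonal part of a matrix $R$ of rank at most $2r$, and its entries are at most $\delta$ in absolute value. At most $2r$ diagonal entries of $R$ exceed $4r\delta$ in absolute value. Otherwise a principal submatrix of order $2r+1$ would be strictly diagonally dominant, hence nonsingular.

So $\widetilde\Sigma-\Sigma$ is the sum of a matrix of rank at most $4r$ and a diagonal matrix with entries bounded by $4r\delta$. It follows that
$$\|\Sigma^{-1/2}(\widetilde\Sigma-\Sigma)\Sigma^{-1/2}\|_F\le2\sqrt r\,(4\bar\varepsilon+4r\delta/v)+4r\sqrt d\,\delta/v .$$
Finally, $\lambda_{r+1}(\Sigma)\le\|V\|_2\le1$ and $\varepsilon\le1$, so $\bar\varepsilon\le3\varepsilon/v$. ∎

### 5.2. Proof of Proposition 3.4

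Let $b=\frac14\sqrt{d/n}$. For $a\in\{\pm1\}^d$, the law $N(0,I+baa^T/d)$ has an elementary one-factor copula with
$$\sigma^2=(1+b/d)^{-1}\ge8/9,\qquad\lambda_1(\Theta)=b\sigma^2\ge\tfrac15\sqrt{d/n}.$$
Mix the laws of the sample over uniform $a$, and let $a'$ be an independent copy of $a$. The second moment of the likelihood ratio of this mixture, with respect to $N(0,I)^{\otimes n}$, is
$$\mathbb E\{1-b^2(a^Ta')^2/d^2\}^{-n/2}\le\mathbb E\exp\{(a^Ta')^2/(16d)\}\le(7/8)^{-1/2}.$$
The total variation distance is thus at most $\frac12\{(7/8)^{-1/2}-1\}^{1/2}<1/4$. ∎

### 5.3. Proof of Theorem 3.5

Let $\bar\tau_1$ and $\bar\tau_2$ be the averages of the off-diagonal entries of $\widehat T$ within blocks and between blocks, respectively.

**Lemma 5.1.** *Under $\Sigma(0)$, the asymptotic variance of $\sqrt n(c_1\bar\tau_1+c_2\bar\tau_2)$ is at least $c(c_1^2+c_2^2)$, uniformly in $d$.*

*Proof.* We may take $X_j=w_{b(j)}+\xi_j$, where $b(j)$ is the block of $j$ and the $\xi_j$ are independent $N(0,1/2)$ variables. The vector $w$ is independent of $\xi$ and is an isotropic Gaussian vector in the plane $P=\{w\in\mathbb R^3:w_1+w_2+w_3=0\}$, with coordinate variances $1/2$.

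Put $m=2\Phi-1$. Given the factors $w,w'$ of two observations, the kernel of the $U$-statistic $c_1\bar\tau_1+c_2\bar\tau_2$ has mean $\psi(w-w')$, where
$$\psi(y)=\frac{c_1}3\sum_bm(y_b)^2+\frac{c_2}3\sum_{b<b'}m(y_b)m(y_{b'}).$$
Conditioning the Hájek projection on $w$ shows that the asymptotic variance is at least
$$4\operatorname{Var}\mathbb E\{\psi(w-w')\mid w\}.$$
This quadratic form in $(c_1,c_2)$ does not depend on $d$. It remains to show that it is positive definite.

If it vanishes, then a Gaussian convolution of $\psi$ on $P$ is constant. Such convolution is injective on bounded continuous functions, so $\psi\equiv\psi(0)=0$ on $P$. Letting $s\to\infty$ along $(s,-s,0)$ and $(s,s,-2s)$ gives $2c_1-c_2=0$ and $3c_1-c_2=0$. Hence $c_1=c_2=0$. ∎

*Proof of (a).* Let $u=(1,\dots,1)^T/\sqrt d$, so that $u^T\Sigma(0)u=1/2$. Every entry of $\widehat T$ has variance $O(1/n)$. Taylor's formula therefore gives
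$$u^T\widehat\Sigma u=\tfrac12+d\{c_1(\bar\tau_1-\mathbb E\bar\tau_1)+c_2(\bar\tau_2-\mathbb E\bar\tau_2)\}+O_P(d/n),$$
where $c_1$ is bounded and $c_2=\pi\sqrt{15}/12$.

The $U$-statistic in braces has a bounded kernel, and its degenerate part is $O_P(1/n)$. By Lemma 5.1, Lindeberg's theorem and $\sqrt n/d\to0$,
$$\frac{\sqrt n\,u^T\widehat\Sigma u}{d\,s_d}\ \Longrightarrow\ N(0,1)$$
for some numbers $s_d$ bounded away from zero and infinity. Since $\lambda_d(\widehat\Sigma)\le u^T\widehat\Sigma u$, the claim about $\lambda_d$ follows.

Now compress $\widehat\Sigma$ to the three-dimensional space of vectors constant on blocks, using an orthonormal basis whose last element is $u$. The leading $2\times2$ block is $(d/4)\{I+o_P(1)\}$, and the entries coupling it to $u$ are $O_P(d/\sqrt n)$. By the Schur complement formula, the smallest eigenvalue of the compression is $u^T\widehat\Sigma u+O_P(d/n)$. By interlacing, this is a lower bound for $\lambda_3(\widehat\Sigma)$. ∎

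*Proof of (b).* The covariance of the Hájek projection of $\widehat T$ is continuous in $t$. The central limit theorem thus gives $\mathbb Q_\vartheta=N(\vartheta\dot T,\Xi)$. Here $\Xi$ is the asymptotic covariance at $t=0$, and $\dot T$ is the derivative of $T(t)$ at $0$. Its entries are $0$ within blocks and $6/(\pi\sqrt{15})$ between blocks.

The total variation distance between $\mathbb Q_\vartheta$ and $\mathbb Q_0$ is at most
$$\vartheta\,\sup_a\frac{\langle a,\dot T\rangle}{\langle a,\Xi a\rangle^{1/2}},$$
where $a$ ranges over arrays indexed by pairs of distinct coordinates. Both $\dot T$ and $\Xi$ are invariant under the permutations that preserve the partition into blocks. Averaging $a$ over these permutations preserves the numerator and, by convexity, does not increase the denominator.

We may therefore assume that $\langle a,\widehat T\rangle=c_1\bar\tau_1+c_2\bar\tau_2$. The numerator is then at most $|c_2|$, and Lemma 5.1 bounds the ratio by an absolute constant. ∎
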